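# ONE MODEL IS HARD, TWO ARE ENOUGH: THE COMPLEXITY OF AVOIDING COMPROMISE IN CONVEX MULTI-OBJECTIVE META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-learning can be viewed as multi-objective optimization with one objective per task. The aim is to avoid compromised solutions, which serve only a few tasks. However, a single task can make a solution Pareto optimal. We therefore study the *depth* of a solution: the smallest fraction of tasks that must be ignored before another model improves all remaining tasks by more than $\epsilon$. For convex Lipschitz objectives on a $d$-dimensional cube, a model of depth $1/(d+1)$ is known to exist, while minimizing the average loss guarantees only depth of order $\epsilon$. We prove three results in this setting. First, a *pair* of models, of which each task uses the better one, attains depth $\Omega(1/d)$ in time polynomial in $d$ and $1/\epsilon$. This takes one mini-batch of $\tilde O(d^2)$ tasks, however many tasks there are. Second, for small $\epsilon\ge e^{-\sqrt d}$, finding *one* model of depth above $\epsilon^c$ takes $\exp(\Omega(d/\log(1/\epsilon)))$ first-order queries, where $c>0$ is an absolute constant. Third, for $\epsilon\le1/d$, polynomially many queries and models cannot guarantee depth above $O(\log^2d/d)$.

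## 1 INTRODUCTION

Meta-learning trains a shared parameter from which many tasks can be learned quickly, usually by minimizing the average task loss. Yu et al. (2023) point out that the result may be *compromised*: a small subset of the tasks determines it, and the others are neglected. They propose treating each task as an objective. As there can be millions of tasks, they ask for a multi-objective optimization (MOO) solver that works with mini-batches.

Their guarantee is Pareto stationarity, or Pareto optimality for convex objectives. This is also the standard guarantee for other gradient-based MOO solvers (Désidéri, 2012; Hu et al., 2026). However, it does not exclude compromise. Consider $m$ tasks on $[-1,1]$, with
$$f_1(x)=x,\qquad f_2(x)=\dots=f_m(x)=-x/m. \tag{1}$$
The point $x=-1$ is Pareto optimal and minimizes the average loss. Yet it is the worst point for every task but one.

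To measure compromise, we ask what fraction of the tasks must be deleted before a solution stops being Pareto optimal. This quantity is known in statistics as depth (Mizera, 2002). For convex objectives in dimension $d$, a fixed-point argument of Greenberg (1979) gives a point of depth $1/(d+1)$, for any number of tasks. The question is whether an efficient solver can deliver such a guarantee.

The answer depends on whether the solver returns one model or two. Our main contributions, all for convex Lipschitz objectives on a cube, are as follows: (i) We give a mini-batch solver that finds two models of depth $1/(48(d+1))$ in time polynomial in $d$ and $1/\epsilon$. (ii) We give a variant with depth $\Omega(1/(d^2\log d))$ in time polynomial in $d$ and $\log(1/\epsilon)$. (iii) At inverse-polynomial accuracy, we show that no polynomial-query solver returning one model guarantees more than a fixed power of what average-loss minimization guarantees. (iv) For $\epsilon\le 1/d$, we show that polynomial-query solvers cannot exceed the depth in (i) by more than a factor $O(\log^2d)$, even if they return polynomially many models.

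## 2 BACKGROUND

**Multi-Objective Meta-Learning.** Let $X=[-1,1]^d$ be the domain of the shared parameter. For $\tau\in\{1,\dots,m\}$, let $f_\tau(x)$ be the loss of task $\tau$ after adaptation from $x$. A *query* $(\tau,x)$, with $x\in X$, returns $f_\tau(x)$ and a subgradient $\nabla f_\tau(x)$. Throughout, we assume that
$$f_\tau\text{ is convex on }X,\qquad \|\nabla f_\tau(x)\|_1\le1. \tag{2}$$
Thus, $|f_\tau(x)-f_\tau(y)|\le\|x-y\|_\infty\le2$. Convexity is also assumed for the global guarantee of Yu et al. (2023). It holds, for example, for gradient-step adaptation with least-squares losses. Time is measured in real arithmetic operations, queries and uniform task samples. For a finite set $P\subset X$, write $f_\tau(P)=\min_{x\in P}f_\tau(x)$.

**Definition 2.1.** *(Depth) The $\epsilon$-depth of $P$ is*
$$\operatorname{depth}_\epsilon(P)=\min_{y\in X}\frac1m\big|\{\tau:f_\tau(y)\ge f_\tau(P)-\epsilon\}\big|.$$
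*The same quantity computed on a mini-batch $B$ is denoted by $\operatorname{depth}^B_\epsilon(P)$.*

Weak Pareto optimality of $x$ says only that $\operatorname{depth}_0(\{x\})\ge1/m$. Depth $\alpha$ says that approximate optimality survives the deletion of any fraction of tasks smaller than $\alpha$. It does not bound the loss of an individual task.

The following Proposition gives the baseline, whose order is tight by (1). All proofs are in Appendix A.

**Proposition 2.2.** *If $0<\epsilon\le1$ and $x$ minimizes the average loss to within $\epsilon/2$, then $\operatorname{depth}_\epsilon(\{x\})\ge\epsilon/6$.*

**Existence and Computation of Deep Solutions.** By Greenberg (1979), some $x\in X$ has $\operatorname{depth}_0(\{x\})\ge1/(d+1)$, and this is the best general bound for one model. When the losses are Euclidean distances, such an $x$ is a centerpoint. For this special case, polynomial-time algorithms long guaranteed depth $\Omega(1/d^2)$ (Clarkson et al., 1996). Following Cherapanamjeri (2024) and Dutta & Pisula (2026), depth $\Omega(1/d)$ is now attainable on every input (arXiv:2612.19446). Theorem 5.1 shows that these results do not extend to general convex losses given by an oracle. Theorem 4.2 recovers depth $\Omega(1/d)$ by adding a second point.

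Comparing a small set against a single challenger comes from the study of Condorcet winning sets. Charikar et al. (2025) show that every finite election has a pair of candidates to which no challenger is preferred by more than about 80% of the voters. Applied to a fine grid in $X$, this gives a pair of constant depth. However, the grid is exponentially large, and Theorem 5.2 shows that such a pair cannot be found efficiently.

## 3 TWO-MODEL MULTI-OBJECTIVE META-LEARNING (TMOL)

The proposed solver repeatedly selects two earlier models and tries to beat both on most tasks. It stops when this fails.

### 3.1 CHALLENGING A PAIR

Let $B$ be a mini-batch of $k$ tasks, indexed by $i=1,\dots,k$. The first ingredient repeatedly deletes small infeasible subsystems, a standard device for linear inequalities (see Amaldi & Kann, 1998).

**Proposition 3.1.** *Let $|P|\le2$, $\beta\in(0,1)$ and $\rho\in(0,1/2]$. There is a procedure $\mathrm{Challenge}(P,\beta,\rho)$ that uses $O(k^2d^2\log(d/\rho))$ queries and $\mathrm{poly}(k,d,\log(1/\rho))$ time, and does one of the following.*

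*(i) It returns $y\in X$ such that $f_i(y)\le f_i(P)-\rho$ for all but fewer than $\beta k$ tasks of $B$.*

*(ii) It fails, in which case $\operatorname{depth}^B_{2\rho}(P)\ge\beta/(d+1)$.*

The following Lemma transfers the guarantee from $B$ to all tasks.

**Lemma 3.2.** *Let $\alpha,\epsilon,\delta\in(0,1)$, and let $B$ consist of $k\ge\frac6\alpha\left(3d\ln\frac9\epsilon+\ln\frac1\delta\right)$ independent uniform tasks. With probability at least $1-\delta$, every $P$ with $|P|\le2$ and $\operatorname{depth}^B_{\epsilon/2}(P)\ge\alpha$ has $\operatorname{depth}_\epsilon(P)\ge\alpha/2$.*

### 3.2 CHOOSING THE PAIR

It remains to force a failure. A successful challenge may greatly harm a constant fraction of the tasks, and these tasks can change in every round. Hence, the average loss need not decrease, and successive challengers can cycle.

To prevent this, Algorithm 1 selects a pair that competes with the history on all time scales. A model that is $j$ rounds old receives weight proportional to $1/j$. Write $H_t=\sum_{j=1}^t1/j$.

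---

**Algorithm 1:** Two-Model Multi-Objective Meta-Learning (TMOL)

**Input:** accuracy $\epsilon$, batch size $k$.

1. Sample $B$ uniformly with replacement, and set $x_1=0$.
2. **for** $t=2,3,\dots$ **do**
3. $\quad$ Set $p_t(s)=\frac1{(t-s)H_{t-1}}$ for $1\le s<t$.
4. $\quad$ Choose $P_t=\{x_a,x_b\}$, with $a,b<t$, to maximize $\frac1k\sum_{i=1}^k\sum_{s<t}p_t(s)\,\mathbf 1[f_i(P_t)\le f_i(x_s)]$.
5. $\quad$ Run $\mathrm{Challenge}(P_t,1/24,\epsilon/4)$. If it fails, **return** $P_t$. Otherwise, let $x_t$ be its output.

---

## 4 CONVERGENCE ANALYSIS

The following Lemma limits how often a sequence with few possible values can improve on its harmonically weighted past. It is an instance of the logarithmic bound for triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma 4.1.** *Let $R\ge2$ and $v_1,\dots,v_N$ be integers with $|v_s-v_t|<R$ for all $s,t$. Then*
$$\sum_{s<t}\frac{\operatorname{sgn}(v_s-v_t)}{t-s}\le N(2+\ln R).$$

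We apply it to the rounded losses of each task. While the challenges succeed, the left-hand side grows on average at least like $\frac14N\ln N$, so they cannot succeed for long. Gowers & Long (2021) study related sequences, in which every term beats every earlier term in many coordinates.

**Theorem 4.2.** *Assume (2), and let $\epsilon,\delta\in(0,1/2]$. For a suitable $k=O(d^2\log\frac1\epsilon+d\log\frac1\delta)$, Algorithm 1 stops after $O(\epsilon^{-4})$ rounds and $\mathrm{poly}(d,\frac1\epsilon,\log\frac1\delta)$ time. With probability at least $1-\delta$, its output satisfies*
$$\operatorname{depth}_\epsilon(P)\ge\frac1{48(d+1)}.$$

None of these bounds depends on $m$. The number of rounds does not depend on $d$ either, and convexity is used only inside Challenge.

Tasks can also choose between the two models by a fair coin. For every challenger $y$, the chosen $x$ then satisfies $f_\tau(x)\le f_\tau(y)+\epsilon$ with probability at least $1/(96(d+1))$ over the task and the coin.

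A different choice of pairs gives a high-accuracy guarantee.

**Theorem 4.3.** *Under the same assumptions, there is an algorithm that runs in $\mathrm{poly}(d,\log\frac1\epsilon,\log\frac1\delta)$ time and returns at most two models. With probability at least $1-\delta$, their $\epsilon$-depth is at least*
$$\frac1{24(d+1)^2\lceil\log_2(d+1)\rceil}.$$

## 5 LOWER BOUNDS

In this section, algorithms may be randomized and may use unlimited computation. They may also make *full-batch queries*, each of which returns the values and subgradients of all tasks at one point of $X$.

### 5.1 ONE MODEL

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $e^{-\sqrt d}\le\epsilon\le\epsilon_0$. Consider any algorithm that makes at most $\exp(cd/\ln(1/\epsilon))$ full-batch queries and returns one model $x$. There is a finite family of smooth tasks satisfying (2) on which, with probability at least $0.9$,*
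$$\operatorname{depth}_\epsilon(\{x\})\le\epsilon^c.$$

For any fixed $b\ge1$, take $\epsilon=d^{-(b+1)/c}$. Reaching even depth $d^{-b}$ then needs $\exp(\Omega(d/\log d))$ queries, although depth $1/(d+1)$ exists. At the same accuracy, Algorithm 1 runs in polynomial time.

The proof starts from a map whose approximate fixed points are hard to find. This map is a smooth variant of the path constructions of Hirsch et al. (1989) and Rubinstein (2016). The main new step turns it into convex tasks with several levels. Each level shrinks the set of tasks that can block an improvement by a constant factor, and costs only a constant factor in accuracy. Gao et al. (2024) obtain a related amplification for Sperner's lemma by a different recursion, without a convexity requirement.

### 5.2 MANY MODELS

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $Q,J\ge1$ and $0\le\epsilon\le1/d$. Consider any algorithm that makes at most $Q$ full-batch queries and returns a set $P$ of at most $J$ models. There is a finite family of tasks satisfying (2) on which, with probability at least $0.9$,*
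$$\operatorname{depth}_\epsilon(P)\le C\,\frac{\ln(Q+J)\,\ln(Jd)}d.$$

The proof hides one unusually good point from the oracle, in the spirit of classical lower bounds for convex bodies (Bárány & Füredi, 1987).

Table 1 combines the results. Its first entry follows from Proposition 2.2 and stochastic subgradient descent.

Table 1: Worst-case depth with $\mathrm{poly}(d)$ queries under (2), for $\epsilon=d^{-a}$, fixed $a\ge1$ and large $d$.

| number of models | attainable | upper limit |
|---|---|---|
| 1 | $\epsilon/6$ | $\epsilon^c$ |
| 2 | $1/(48(d+1))$ | $O(\log^2d/d)$ |
| $\mathrm{poly}(d)$ | $1/(48(d+1))$ | $O(\log^2d/d)$ |

## 6 CONCLUSION

In this paper, we measured compromise by depth and studied the cost of avoiding it for convex tasks. One deep model always exists, but can take exponentially many queries to find. Two models reach comparable depth efficiently from a mini-batch. At inverse-polynomial accuracy $\epsilon\le1/d$, polynomially many further models gain at most logarithmic factors. The constant $c$ obtained here is very small, and its best value is open. It is also open whether two models can reach depth $\Omega(1/d)$ in time polynomial in $d$ and $\log(1/\epsilon)$.

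## REFERENCES

E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 1987.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

*Centerpoints, Tverberg partitions and colorful choices via Forster decomposition.* arXiv:2612.19446, 2026.

M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025.

Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. *FOCS*, 2024.

K. Clarkson, D. Eppstein, G. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, 1996.

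J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

K. Dutta and K. Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.

R. Gao, M. Roghani, A. Rubinstein, and A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713, 2024.

W. T. Gowers and J. Long. The length of an s-increasing sequence of r-tuples. *Combinatorics, Probability and Computing*, 2021.

J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 1979.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

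I. Mizera. On depth and deep points: a calculus. *Annals of Statistics*, 2002.

H. Montgomery and R. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, 1974.

A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

R. Yu, W. Chen, X. Wang, and J. T. Kwok. Enhancing meta learning via multi-objective soft improvement functions. *ICLR*, 2023.

## A PROOFS

### A.1 PROOF OF PROPOSITION 2.2

Fix $y$, and let $\alpha$ be the fraction of tasks with $f_\tau(y)\ge f_\tau(x)-\epsilon$. Averaging $f_\tau(y)-f_\tau(x)$ gives $-\epsilon/2\le2\alpha-(1-\alpha)\epsilon$. Hence, $\alpha\ge\epsilon/(4+2\epsilon)\ge\epsilon/6$. □

### A.2 PROOF OF PROPOSITION 3.1

We use a version of the accuracy certificates of Nemirovski et al. (2010).

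**Lemma A.1.** *Let $\rho\in(0,1/2]$. Suppose that a routine, given $x\in X$, either accepts $x$ or returns $g$ with $\|g\|_1\le1$. Using $O(d^2\log(d/\rho))$ calls and $\mathrm{poly}(d,\log(1/\rho))$ further time, one finds either an accepted point, or at most $d+1$ input-output pairs $(z_t,g_t)$ with*
$$\max_t g_t^\top(y-z_t)\ge-\rho\qquad\text{for all }y\in X.$$

*Proof.* Run the central-cut ellipsoid method (bisection if $d=1$) from the ball of radius $\sqrt d$ about the origin. At centers outside $X$, cut along a violated constraint of $X$. At other centers, call the routine. If it accepts or returns $g=0$, we are done.

For a set $I$ of returned pairs, let $V(I)=\min_{y\in X}\max_{t\in I}g_t^\top(y-z_t)$. Suppose the set of all returned pairs has $V<-\rho/2$, attained at $y$. Then the cube $y+\frac\rho4(X-y)$, of side $\rho/2$, survives every cut. Each cut multiplies the ellipsoid's volume by at most $e^{-1/(2d+2)}$. Thus, after $S=O(d^2\log(d/\rho))$ cuts, we have $V\ge-\rho/2$.

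For any $I$, the convex sets $\{y\in X:g_t^\top(y-z_t)<V(I)\}$, $t\in I$, have empty intersection. By Helly's theorem, if $|I|>d+1$, some pair can be deleted without changing $V$. Estimate every $V(I\setminus\{t\})$ to within $\rho/(4S)$ by the ellipsoid method, and delete the pair with the largest estimate. This decreases $V$ by at most $\rho/(2S)$. Repeating until $|I|\le d+1$ leaves $V\ge-\rho$. □

*Proof.* (of Proposition 3.1) Initially, all tasks of $B$ are active. Apply Lemma A.1 to the following routine. It accepts $x$ if $f_i(x)\le f_i(P)-\rho$ for all active $i$. Otherwise, it returns the subgradient of an active task that violates this inequality.

If a point is accepted, return it. Otherwise, deactivate the group of at most $d+1$ tasks that supplied the final pairs. Fail if at least $\beta k$ tasks are now inactive, and repeat if not. There are at most $k$ repetitions, which gives the cost bounds. Any returned point satisfies (i).

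On failure, there are at least $\beta k/(d+1)$ disjoint groups. For any $y\in X$, each group contains a task $i$, with a corresponding point $z_t$, such that
$$f_i(y)\ge f_i(z_t)+\nabla f_i(z_t)^\top(y-z_t)>f_i(P)-2\rho.$$
This proves (ii). □

### A.3 PROOF OF LEMMA 3.2

Take an $\epsilon/8$-net of $X$ in $\ell_\infty$, of size at most $(9/\epsilon)^d$. For each triple $(\bar x,\bar x',\bar y)$ of net points, consider the tasks with
$$f_\tau(\bar y)\ge f_\tau(\{\bar x,\bar x'\})-3\epsilon/4. \tag{3}$$
If their fraction among all tasks is below $\alpha/2$, the Chernoff bound shows that their fraction in $B$ reaches $\alpha$ with probability at most $e^{-\alpha k/6}$. By a union bound, with probability at least $1-\delta$ this happens for no triple.

Now take $P=\{x,x'\}$ as in the statement and any $y$, and round the three points to the net. Rounding changes $f_\tau(y)-f_\tau(P)$ by at most $\epsilon/4$. Hence, (3) holds for at least a fraction $\alpha$ of $B$, and so for at least a fraction $\alpha/2$ of all tasks. These tasks satisfy $f_\tau(y)\ge f_\tau(P)-\epsilon$. □

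### A.4 PROOF OF LEMMA 4.1

Hilbert's inequality (see Montgomery & Vaughan, 1974) states that, for complex numbers $z_1,\dots,z_N$,
$$\Big|\sum_{s\ne t}\frac{z_s\bar z_t}{t-s}\Big|\le\pi\sum_s|z_s|^2.$$
Taking $z_s=e^{\mathrm i\phi_s}$ gives $\sum_{s<t}\sin(\phi_s-\phi_t)/(t-s)\le\pi N/2$ for all real $\phi_1,\dots,\phi_N$.

For $1\le j<R$, the sum $\sum_{q=1}^{R-1}\sin(\pi jq/R)$ equals $\cot(\pi j/2R)$ if $j$ is odd, and $0$ otherwise. Inverting the discrete sine transform gives, for integers $|q|<R$,
$$\operatorname{sgn}(q)=\sum_{1\le j<R,\ j\text{ odd}}\frac2R\cot\frac{\pi j}{2R}\,\sin\frac{\pi jq}R.$$
The $j$th coefficient lies in $[0,4/(\pi j)]$, so the coefficients sum to at most $\frac4\pi(1+\frac12\ln R)$. Substitute $q=v_s-v_t$, and apply the previous bound with $\phi_s=\pi jv_s/R$ for each $j$. □

### A.5 PROOF OF THEOREM 4.2

Let $\rho=\epsilon/4$ and $R=\lceil2/\rho\rceil+1$. Suppose that $x_1,\dots,x_N$ have been produced. Define $v_{i,t}=\lfloor f_i(x_t)/\rho\rfloor$, so that $|v_{i,s}-v_{i,t}|<R$.

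Fix $2\le t\le N$, and draw $a,b,s$ independently from $p_t$. For each $i$, by symmetry, $f_i(x_s)$ is strictly below both $f_i(x_a)$ and $f_i(x_b)$ with probability at most $1/3$. Thus, the maximum in step 4 is at least $2/3$.

Now draw $i$ uniformly and $s\sim p_t$. By Proposition 3.1(i), with probability at least $2/3-1/24=5/8$,
$$f_i(x_t)\le f_i(P_t)-\rho\le f_i(x_s)-\rho.$$
In this case, $v_{i,t}<v_{i,s}$. Therefore, $\mathbb E\operatorname{sgn}(v_{i,s}-v_{i,t})\ge5/8-3/8=1/4$.

Multiply by $H_{t-1}$ and sum over $t$. Since $\sum_{t=2}^NH_{t-1}=N(H_N-1)$, Lemma 4.1 gives
$$\frac N4(\ln N-1)\le\frac1k\sum_{i=1}^k\sum_{s<t}\frac{\operatorname{sgn}(v_{i,s}-v_{i,t})}{t-s}\le N(2+\ln R).$$
Hence, $N\le e^9R^4$, and a challenge fails within $O(\epsilon^{-4})$ rounds. Step 4 is performed by enumeration, so the total time is polynomial.

By Proposition 3.1(ii), the output has $\operatorname{depth}^B_{\epsilon/2}\ge1/(24(d+1))$. Lemma 3.2, with this value of $\alpha$, completes the proof. □

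### A.6 PROOF OF THEOREM 4.3

We need approximate centerpoints of the gradients. Computing them by rescaling is known (Cherapanamjeri, 2024; arXiv:2612.19446). We include a short proof of the version used here.

**Lemma A.2.** *Given $g_1,\dots,g_k$ with $\|g_i\|_1\le1$ and $\eta\in(0,1)$, one can compute in $\mathrm{poly}(k,d,\log(1/\eta))$ time a convex combination $\bar g$ with the following property. For every $u\in[-2,2]^d$, at least $k/(12(d+1))$ indices satisfy $g_i^\top u\ge\bar g^\top u-\eta$.*

*Proof.* Let $D=d+1$, $a_i=(g_i,1)$, $\sigma=4D/k$ and $\nu=\eta^4/(243D^2k^5)$. Start with weights $w_i=1$, and maintain $G=\nu I+\sum_iw_i^2a_ia_i^\top$. While some $i$ has $w_i^2a_i^\top G^{-1}a_i>\sigma$, halve $w_i$.

Each halving multiplies $\det G$ by at most $1-3\sigma/4\le e^{-3D/k}$. As $\nu^D\le\det G\le(3k)^D$, there are at most $\frac k3\ln(3k/\nu)$ halvings. Some weight is therefore halved at most $\frac13\ln(3k/\nu)$ times. It follows that $W=\sum_iw_i\ge(\nu/3k)^{1/4}$. Return $\bar g=\sum_iw_ig_i/W$.

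Given $u$, set $\vartheta=(u,\eta-\bar g^\top u)$ and $\zeta_i=w_ia_i^\top\vartheta$. Then $\|\vartheta\|_2^2\le9D$ and $\sum_i\zeta_i=\eta W>0$. Let $p\ge1$ be the number of positive $\zeta_i$, and let $\zeta=\max_i|\zeta_i|\ge\eta W/k$.

The choice of $\nu$ ensures that $9D\nu\le\zeta^2$. Also, $\sum_i\zeta_i^2\le\zeta\sum_i|\zeta_i|\le2p\zeta^2$. By the Cauchy–Schwarz inequality and the stopping rule,
$$\zeta^2\le\sigma\,\vartheta^\top G\vartheta\le\sigma(1+2p)\zeta^2\le3\sigma p\,\zeta^2.$$
Thus, $p\ge k/(12D)$. Every index with $\zeta_i>0$ has the required property. □

*Proof.* (of Theorem 4.3) Let $\rho=\epsilon/4$, $h=\lceil\log_2(d+1)\rceil$ and $\beta=1/(12(d+1)h)$. Sample $B$ as in Lemma 3.2, with $\alpha=\beta/(d+1)$.

Apply Lemma A.1, with accuracy $\rho/4$, to the routine that never accepts and returns the vector $\bar g$ of Lemma A.2 for the batch gradients, with $\eta=\rho/4$. This gives at most $d+1$ points $z_t$. By convexity, for every $y\in X$ there is a $t$ such that
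$$\big|\{i:f_i(y)\ge f_i(z_t)-\rho/2\}\big|\ge\frac k{12(d+1)}=h\beta k. \tag{4}$$

Place all the $z_t$, with repetitions if needed, at the leaves of a complete binary tree of height $h$. Label each internal node by the output of $\mathrm{Challenge}(P,\beta,\rho)$, where $P$ consists of the labels of its children.

Suppose that no call fails, and let $y$ label the root. Follow the path from any leaf $z_t$ to the root. This shows that $f_i(y)\le f_i(z_t)-\rho$ for all but fewer than $h\beta k$ tasks, contradicting (4). Hence, some call fails. Return its pair, and apply Proposition 3.1(ii) and Lemma 3.2. □

### A.7 PROOF OF THEOREM 5.1

On $\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$ and $|u|=\langle u,u\rangle^{1/2}$. Let $Z=[-1,1]^n$. The letter $C$ denotes absolute constants, which may change between occurrences. Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

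Call a smooth function on $Z$ *regular* for a norm $N$ if its value, and its first and second derivatives in every direction $u$, are bounded in absolute value by $C$, $CN(u)$ and $CN(u)^2$, respectively.

**A map with hidden fixed points.** Let $M\ge5$ be an integer and $E_0,\dots,E_{M+4}\in\{\pm1\}^n$. Call these vectors *separated* if $|\langle E_v,E_w\rangle|\le1/20$ whenever $v\ne w$. Define a smooth path by $\gamma(t)=E_0$ for $t\le0$, and
$$\gamma(w+t)=(1-\psi(t))E_w+\psi(t)E_{w+1}\qquad(w=0,\dots,M+3,\ \ 0\le t\le1).$$
It is $\Lambda$-Lipschitz for $|\cdot|$, where $\Lambda=2\sup\psi'$. Let $\Gamma=\gamma([0,M])$, and let $\Delta(z)$ be the distance from $z$ to $\Gamma$.

For $0<a\le0.05$, define
$$\omega_a(z,t)=\psi\Big(\frac{9a^2-|z-\gamma(t)|^2}{5a^2}\Big),\qquad W_a(z)=\int_0^M\omega_a(z,t)\,dt,\qquad\chi_a=\psi(\Lambda W_a/a).$$
If $\Delta(z)\le a$, then $\omega_a(z,\cdot)=1$ on a subinterval of $[0,M]$ of length $a/\Lambda$. Thus, $W_a(z)\ge a/\Lambda$ and $\chi_a(z)=1$. If $\Delta(z)\ge3a$, then $\chi_a(z)=0$.

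Where $\Delta(z)<0.05$, set
$$p(z)=\frac{\int_0^Mt\,\omega_{0.05}(z,t)\,dt}{W_{0.05}(z)},$$
$$T(z)=(1-\chi_{0.01}(z))E_0+\chi_{0.01}(z)\,\gamma\big(p(z)-4+8\chi_{0.001}(z)\big).$$
Elsewhere, set $T(z)=E_0$. Since $\chi_{0.01}$ vanishes when $\Delta\ge0.03$, this defines a smooth map $T:Z\to Z$.

**Lemma A.3.** *Suppose that the vectors are separated and $M\ge6$.*

*(i) Every coordinate of $T$ is regular for $|\cdot|$.*

*(ii) If $z\in Z$ has $|z-\gamma(t)|>0.2$ for all $t\in[M-6,M]$, then $|T(z)-z|\ge0.001$.*

*Proof.* Separation gives $0.475\le|\gamma(t)|^2\le1$. Let $t\ge0$, and let $y$ be a convex combination of vectors $E_w$ with $w\notin\{\lfloor t\rfloor,\lceil t\rceil\}$. Then
$$|\gamma(t)-y|\ge\langle\gamma(t),\gamma(t)-y\rangle>0.4. \tag{5}$$
If $\omega_a(z,t)$ and $\omega_a(z,t')$ are both positive, with $t,t'\in[0,M]$, then $|\gamma(t)-\gamma(t')|<6a\le0.3$. By (5), $|t-t'|<2$.

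(i) For the three values of $a$ used, $\omega_a(\cdot,t)$ is regular, uniformly in $t$. At any $z$, only an interval of $t$ of length at most $2$ contributes to the integrals and their derivatives. Hence, $W_a$ and $\chi_a$ are regular.

To differentiate $p$ at $z$, fix $t_0$ in this interval and write $p=t_0+\int_0^M(t-t_0)\omega_{0.05}\,dt/W_{0.05}$. The denominator is bounded below, so the first two derivatives of $p$ are bounded by $C|u|$ and $C|u|^2$. Each coordinate of $\gamma$ has bounded first and second derivatives. The chain rule gives (i).

(ii) Whenever $T(z)\in\Gamma$, we have $|T(z)-z|\ge\Delta(z)$. This covers the case $\Delta(z)\ge0.03$, where $T(z)=E_0$. Otherwise, let $\gamma(t^*)$, with $t^*\in[0,M]$, be nearest to $z$. Then $t^*<M-6$ and $|p(z)-t^*|\le2$. There are three cases.

- If $\Delta(z)\le0.001$, then $T(z)=\gamma(p(z)+4)$ and $p(z)+4\ge t^*+2$. By (5), $|T(z)-z|\ge0.399$.
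- If $0.001<\Delta(z)\le0.01$, then $T(z)=\gamma(t)$ for some $t\le t^*+6<M$. Hence, $T(z)\in\Gamma$.
- If $0.01<\Delta(z)<0.03$, then $T(z)$ lies on the segment from $E_0$ to $\gamma(p(z)-4)$, and $p(z)-4\le t^*-2$. When $t^*\le2$, this gives $T(z)=E_0\in\Gamma$. When $t^*>2$, (5) gives $|T(z)-z|\ge0.37$. □

**The tasks.** Let $v(z)=T(z)-z$ and $\kappa=1/4000$. For a *label* $\lambda=(j,s)\in\{1,\dots,n\}\times\{\pm1\}$, define
$$\theta_\lambda(z)=1-\psi\big(s\,v_j(z)/\kappa-1\big),\qquad h_\lambda(z)=\tfrac12(z_j-2s)^2+\tfrac\kappa8|z|^2.$$
For separated vectors, both functions are regular for the norm $N_\lambda(u)=(u_j^2+|u|^2)^{1/2}$. The second derivative of $h_\lambda$ in direction $u$ is at least $\frac\kappa4N_\lambda(u)^2$. Moreover,
$$\nabla h_\lambda(z)^\top v(z)=(sz_j-2)\,s\,v_j(z)+\tfrac\kappa4\langle z,v(z)\rangle\le-\tfrac\kappa2+7\theta_\lambda(z)^2. \tag{6}$$
Indeed, the term $\frac\kappa4\langle z,v(z)\rangle$ is at most $\kappa/2$. The other term is always at most $6$. If $\theta_\lambda(z)<1$, then $sv_j(z)>\kappa$, and that term is at most $-\kappa$.

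A task is a sequence $\tau=(\lambda_1,\dots,\lambda_\ell)$ of labels, so $m=(2n)^\ell$. For $x=(x^1,\dots,x^\ell)\in Z^\ell$, define
$$b_r(x)=\prod_{q<r}\theta_{\lambda_q}(x^q),\qquad f_\tau(x)=\sum_{r=1}^\ell\mu^r\,b_r(x)^2\,h_{\lambda_r}(x^r). \tag{7}$$
Here, $\mu\in(0,1/4]$ is a sufficiently small absolute constant. No constant $C$ below depends on $\mu$. Note that $1=b_1\ge\dots\ge b_{\ell+1}\ge0$.

**Lemma A.4.** *For separated vectors, every $f_\tau$ is convex on $Z^\ell$. Its derivatives in any direction $u$ satisfy $|f_\tau'|\le\|u\|_\infty$ and $f_\tau''\le\|u\|_\infty^2$. In particular, (2) holds.*

*Proof.* Primes denote derivatives in direction $u=(u^1,\dots,u^\ell)$. Write $h_r=h_{\lambda_r}(x^r)$, $N_r=N_{\lambda_r}(u^r)$, $y_r=b_rN_r$ and $Y_r=\sum_{q<r}y_q$.

Consider a term in a derivative of $b_r$ whose first differentiated factor has index $q$. Its undifferentiated factors have product at most $b_q$. Therefore,
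$$|b_r'|\le CY_r,\qquad b_r|b_r''|\le C\sum_{q\le q'<r}b_rb_qN_qN_{q'}\le CY_r^2,$$
where the last step uses $b_r\le b_{q'}$. It follows that
$$
\begin{aligned}
(b_r^2h_r)''&=b_r^2h_r''+4b_rb_r'h_r'+2\big((b_r')^2+b_rb_r''\big)h_r\\
&\ge\tfrac\kappa4y_r^2-Cy_rY_r-CY_r^2\\
&\ge\tfrac\kappa8y_r^2-CY_r^2.
\end{aligned}
$$
By the Cauchy–Schwarz inequality, $Y_r^2\le\sum_{q<r}2^{r-q}y_q^2$. Hence, $\sum_r\mu^rY_r^2\le4\mu\sum_q\mu^qy_q^2$. For small $\mu$, we obtain
$$f_\tau''\ge\big(\tfrac\kappa8-4C\mu\big)\sum_r\mu^ry_r^2\ge0.$$

Finally, $N_r\le2\|u\|_\infty$. The same estimates give $|f_\tau'|\le C\|u\|_\infty\sum_rr\mu^r$ and $f_\tau''\le C\|u\|_\infty^2\sum_rr^2\mu^r$. Taking $\mu$ small proves the remaining claims. □

Let $K=28/\kappa$ and $A=(\mu/K)^\ell$.

**Lemma A.5.** *Suppose that the vectors are separated, and $|v(x^r)|\ge0.001$ for every $r$. Then some $y\in Z^\ell$ satisfies $f_\tau(y)\le f_\tau(x)-5A^2$ for all but a fraction at most $(1-c_0)^\ell$ of the tasks, where $c_0=9\times10^{-8}$.*

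*Proof.* Take $u^r=t_rv(x^r)$, with $t_r=(K/\mu)^{r-\ell}\le1$. Then $\mu^rt_r=AK^r$ and $\|u\|_\infty\le2$. Since $T$ maps $Z$ to itself, $y=x+Au$ lies in $Z^\ell$.

In this direction, $|(b_r^2)'|\le C\sum_{q<r}b_q^2t_q$. Thus, for small $\mu$,
$$\sum_r\mu^r(b_r^2)'h_r\le C\mu\sum_q\mu^qt_qb_q^2\le\tfrac\kappa4\sum_q\mu^qt_qb_q^2.$$
Combine this with (6) and $b_{r+1}=b_r\theta_{\lambda_r}(x^r)$. As $\kappa K/4=7$, the resulting sum telescopes:
$$f_\tau'\le A\sum_{r=1}^\ell K^r\big(-\tfrac\kappa4b_r^2+7b_{r+1}^2\big)=7A\big(K^\ell b_{\ell+1}^2-1\big).$$
If $b_{\ell+1}(x)=0$, Lemma A.4 now gives $f_\tau(y)\le f_\tau(x)-7A^2+2A^2$.

It remains to count the other tasks. Fix $r$, and let $\phi$ be the fraction of coordinates with $|v_j(x^r)|\ge2\kappa$. Then $10^{-6}\le|v(x^r)|^2\le4\phi+4\kappa^2$, so $\phi\ge2c_0$. For each such coordinate, one of its two labels has $\theta_\lambda(x^r)=0$. The labels of a uniform task are independent. Hence, $b_{\ell+1}(x)\ne0$ with probability at most $(1-c_0)^\ell$. □

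*Proof.* (of Theorem 5.1) Set
$$\ell=\Big\lfloor\frac{\ln(1/\epsilon)}{2\ln(K/\mu)}\Big\rfloor,\qquad n=\lfloor d/\ell\rfloor,\qquad Q=\lfloor e^{n/2000}\rfloor,\qquad M=5(Q+1)+6.$$
The tasks ignore the remaining $d-n\ell$ coordinates. For small enough $\epsilon_0$ and $c$, we have $\ell\ge1$, $A^2\ge\epsilon$ and $(1-c_0)^\ell\le\epsilon^c$. Also,
$$n\ge d/\ln(1/\epsilon)\ge\sqrt d\ge\max\{\ell,\ln(1/\epsilon_0)\}.$$
Taking $c\le1/2000$, we may assume that the algorithm makes exactly $Q$ queries. Treat its output as query $Q+1$.

Draw the $E_w$ independently and uniformly. We use the usual argument for hiding a chain from a randomized algorithm (Carmon et al., 2020). Let $T^{[L]}$ be the map constructed with $L$ in place of $M$. It depends only on $E_0,\dots,E_{L+4}$.

Consider a simulated run in which query $q$ is answered using (7), with $T^{[5q]}$ in place of $T$. In this run, query $q$ is independent of all $E_w$ with $w\ge5q$. Let $\mathcal E$ be the event that the vectors are separated, and that every block $z$ of every query $q$ satisfies $\langle z,E_w\rangle<1/4$ for all $w\ge5q$. By Hoeffding's inequality,
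$$\Pr(\mathcal E^c)\le(M+5)^2e^{-n/800}+(Q+1)\ell(M+5)e^{-n/32}\le0.1,$$
provided that $\epsilon_0$ is small enough.

On $\mathcal E$, every block $z$ of query $q$ and every $t\in[5q,M]$ satisfy
$$|z-\gamma(t)|\ge\langle\gamma(t),\gamma(t)-z\rangle>0.2.$$
For these $t$, each $\omega_a(\cdot,t)$ vanishes on the ball of radius $0.05$ about $z$. Thus, $T=T^{[5q]}$ near $z$. By induction on $q$, the simulated and real runs coincide.

Since $5(Q+1)=M-6$, Lemma A.3(ii) applies to every block of the output $x$. Lemma A.5 then gives $\operatorname{depth}_\epsilon(\{x\})\le\epsilon^c$. By averaging, some fixed separated choice of vectors has this outcome with probability at least $0.9$ over the algorithm's randomness. By Lemma A.4, this choice gives a valid instance. □

### A.8 PROOF OF THEOREM 5.2

Let
$$\alpha=\frac{140\ln(10(Q+J+1))}d,\qquad\eta=\frac\alpha8,\qquad L=\lceil\log_2(Jd)\rceil.$$
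We prove the bound $2\alpha L+1/d$, which implies the Theorem. This bound is trivial if $\alpha>1/2$, so assume otherwise. Use the normalized inner product and norm of Appendix A.7, now on $\mathbb R^d$.

Let $y^*_j=\alpha-\xi_j$, where the $\xi_j$ are independent Bernoulli variables with mean $\alpha$. Then $y^*\in X$. For any fixed $u\in X$, the sum $u^\top y^*$ has mean zero, variance at most $\alpha d$, and terms bounded by $1$. Bernstein's inequality gives
$$\Pr(\langle u,y^*\rangle>\eta)\le e^{-\alpha d/140}=\frac1{10(Q+J+1)}. \tag{8}$$

Define the convex functions
$$
\begin{aligned}
\Psi_0(x)&=\max_{u\in X}\big\{\langle u,x\rangle-\eta|u|^2\big\},\\
\Psi(x)&=\max_{u\in X}\big\{\langle u,x\rangle-\eta|u|^2-(\langle u,y^*\rangle-\eta)_+\big\}.
\end{aligned}
$$
In both cases the maximizer is unique, and the gradient is the maximizer divided by $d$. Let $u_0(x)$ be the maximizer for $\Psi_0$. If $\langle u_0(x),y^*\rangle\le\eta$, it is also the maximizer for $\Psi$. The two functions then have the same value and gradient at $x$. From the definitions,
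$$\Psi(y^*)\le\eta,\qquad\Psi_0(x)\ge\|x\|_1/d-\eta. \tag{9}$$

For each $\tau=(j_1,\dots,j_L)\in\{1,\dots,d\}^L$, define the task
$$f_\tau(x)=\tfrac13\Big(2\Psi(x)-\min_{1\le r\le L}x_{j_r}\Big).$$
The oracle breaks ties in the minimum by the smallest $r$. These tasks satisfy (2).

Simulate the algorithm with $\Psi_0$ in place of $\Psi$. Its queries and outputs are then independent of $y^*$. Apply (8) to $u_0(x)$ for each query and output $x$, and also to $u=(-1,\dots,-1)$. With probability at least $0.9$, none of these events occurs. In this case, the real and simulated runs coincide, $\Psi=\Psi_0$ on the output set $P$, and $\sum_j\xi_j\le2\alpha d$.

For $x\in P$, at most half of the coordinates exceed $2\|x\|_1/d$. By (9), all but a fraction at most $2^{-L}$ of the tasks therefore have $f_\tau(x)\ge-2\eta/3=-\alpha/12$. Hence, $f_\tau(P)\ge-\alpha/12$ except for a fraction at most $J2^{-L}\le1/d$.

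On the other hand, all but a fraction at most $2\alpha L$ of the tasks use only coordinates with $\xi_j=0$. By (9), these tasks have $f_\tau(y^*)\le(2\eta-\alpha)/3=-\alpha/4$.

Thus, $y^*$ improves on $P$ by at least $\alpha/6>1/d\ge\epsilon$ for all but a fraction at most $2\alpha L+1/d$ of the tasks. □
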